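# Convexity of column-orthogonality penalties in multi-task learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-task learning, penalizing the inner products between task models is a common way to keep unrelated tasks apart. However, the usual penalty sums their squares, and a smaller power would be the natural choice for creating zeros. In this paper, we determine when the square can be replaced without losing convexity. For $L\ge2$ tasks in dimension $d\ge3$, the sum of the $p$-th powers of the absolute Gram entries is convex exactly when $p$ is an even integer or $p\ge L-1$. The plane is exceptional: there every $p\ge2$ gives a convex penalty, for any number of tasks. For $d\ge3$ we also classify all entrywise penalties that are convex for every $L$. When $d,L\ge3$, convexity forces enough smoothness that, in regression with full-rank designs, a nonzero solution almost surely contains no orthogonal pair of tasks. Finally, for $1\le p<2$, we find the sharp order of the best convex approximation. It is attained by the squared penalty with optimized task weights.

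*Keywords:* Multi-task learning; Orthogonality; Convexity; Frame potential; Positivity preservers

## 1. Introduction

Multi-task learning (MTL) fits several predictors together so that they can share information. Sharing is harmful when the tasks are unrelated, and many methods therefore try to discover groups of tasks from the data.

The flexible MTL method (FMTL) of Zhong et al. [1] does this with a convex program in the model matrix $W=[w_1,\dots,w_L]$. It combines the trace norm with the *column-orthogonality* term
$$\|W^\top W\|_F^2=\sum_{j,k}\langle w_j,w_k\rangle^2,$$
which is meant to drive the correlations between unrelated tasks to zero. This term applies one function to every entry of the Gram matrix, including the diagonal. It needs no prior grouping, and it is convex without an added ridge. Yet a square is an unusual device for creating zeros. We therefore ask: *which functions can replace the square while keeping the penalty convex, and can any of them make two tasks exactly orthogonal?*

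For powers, we decide convexity for every exponent, dimension and number of tasks. In dimension at least three, the problem reduces to a known result on entrywise maps of positive semidefinite matrices. In the plane this reduction fails and the answer changes. We settle that case by constructing an explicit positive semidefinite kernel that lies below the Hessian. We then treat arbitrary functions, with no regularity assumption, and measure how far the nonconvex powers are from every convex penalty.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 state the results on convexity and approximation. Section 6 gives examples and Section 7 concludes. Proofs are in the appendices.

## 2. Related work

*Orthogonality penalties* complement methods that share a subspace [2] or a set of basis tasks [3]. Romera-Paredes et al. [4] penalized squared inner products between known groups. Zhou et al. [5] used weighted absolute inner products and obtained convexity by putting enough weight on the diagonal. Jalali et al. [6] developed the general theory of variational Gram functions, which is the closest work to ours. They gave convexity conditions for the weighted entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $W^\top W$, and a general sufficient condition that writes the penalty as a maximum of convex quadratics. We know of no earlier determination of convexity for the remaining exponents. Our Lemma 2(a) is a version of their sufficient condition, and it does not reach the planar case.

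*Entrywise positivity preservers* were classified by Schoenberg [7] and Rudin [8], and low-rank test matrices are known to suffice [8,9]. FitzGerald and Horn [10] found the critical exponent for matrices of a fixed size. Hiai [11] and Guillot et al. [12] extended it to signed powers and rank constraints. We use this result, as well as an argument of Loewner and Horn [13]. The convexity studied in [11,12] is that of a matrix-valued map in the Loewner order. It differs from convexity in the factor $W$ and has a different critical exponent.

Finally, the sum of $p$-th powers is called the *$p$-frame potential* in frame theory. The work there concerns its minimizers over unit vectors [14,15].

## 3. Formulation

Task $l$ has inputs $X_l\in\mathbb R^{d\times n_l}$ and responses $y_l\in\mathbb R^{n_l}$. For any function $\varphi:\mathbb R\to\mathbb R$, define
$$\Omega_\varphi(W)=\sum_{j,k=1}^L\varphi(\langle w_j,w_k\rangle),\qquad W\in\mathbb R^{d\times L}.$$
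We write $\Omega_p$ when $\varphi(t)=|t|^p$. For $\alpha,\beta\ge0$, we consider the objective
$$J(W)=\sum_{l=1}^L\|X_l^\top w_l-y_l\|^2+\alpha\|W\|_*+\beta\,\Omega_\varphi(W).\tag{1}$$
The choice $\varphi(t)=t^2$ is FMTL with squared loss [1, Eq. (6)].

We write $f[G]$ for the matrix $(f(G_{jk}))$, and put $\psi_q(t)=\operatorname{sign}(t)|t|^q$ with $\psi_q(0)=0$. Appending zero rows or columns to $W$ changes $\Omega_\varphi$ only by a constant. Hence convexity on $\mathbb R^{d\times L}$ implies convexity for all smaller $d$ and $L$.

## 4. Convexity analysis

Our main result settles the case of powers.

**Theorem 1.** *Let $p>0$ and $L\ge2$. The penalty $\Omega_p$ is convex on $\mathbb R^{d\times L}$ if and only if one of the following holds:*

1. *$d=1$ and $p\ge1$;*
2. *$d=2$ and $p\ge\min(2,L-1)$;*
3. *$d\ge3$, and either $p\ge L-1$ or $p$ is an even integer.*

By homogeneity, these are exactly the cases in which $\Omega_p^{1/(2p)}$ is a norm. For $p>1$ and $\beta>0$, they are also exactly the cases in which the whole objective (1) is convex, since $s^{-2p}J(sW)\to\beta\Omega_p(W)$ as $s\to\infty$. In particular, the exponent of FMTL is the smallest convex one when $d\ge2$ and $L\ge3$. It is isolated when $d\ge3$ and $L\ge4$.

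We next allow an arbitrary function.

**Theorem 2.** *Let $d\ge3$ and $\varphi:\mathbb R\to\mathbb R$.*

*(a) If $\Omega_\varphi$ is convex on $\mathbb R^{d\times L}$ for some $L\ge3$, then $\varphi$ is differentiable and $\varphi'$ is locally Lipschitz.*

*(b) $\Omega_\varphi$ is convex on $\mathbb R^{d\times L}$ for every $L$ if and only if $\varphi$ is convex and $\varphi(t)=\sum_{n\ge0}a_nt^n$ on $\mathbb R$, with $a_n\ge0$ for all $n\ge1$.*

Part (a) rules out the kink that sparse penalties rely on. The trace norm is nonsmooth, but it cannot supply the missing zeros.

**Theorem 3.** *Let $d,L\ge3$, let $\Omega_\varphi$ be convex on $\mathbb R^{d\times L}$, and let every $X_l$ have rank $d$. Fix $\alpha,\beta\ge0$. For Lebesgue-almost every $(y_1,\dots,y_L)$, the minimizer $\hat W$ of (1) either is zero or satisfies $\langle\hat w_j,\hat w_k\rangle\ne0$ for all $j\ne k$.*

The theorem applies under Gaussian noise of any positive variance, even if the true tasks form orthogonal groups. In the FMTL factorization $\hat W=MS$ with $M$ orthogonal, we have $S^\top S=\hat W^\top\hat W$. So whenever $\hat W\ne0$, every two tasks almost surely share a basis task. Correlations can be small, but a convex entrywise penalty can create exact zeros only by treating some entries differently, as in [5].

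## 5. Approximation bound

A nonconvex penalty might still be close to a convex one. Let $\Gamma_p(d,L)$ be the infimum of all $C$ for which some convex $\Psi$ satisfies $\Omega_p\le\Psi\le C\,\Omega_p$ on $\mathbb R^{d\times L}$.

**Theorem 4.** *Let $m=\min(d,L)$.*

*(a) For $1\le p<2$,*
$$\tfrac14\,m^{1-p/2}\le\Gamma_p(d,L)\le m^{1-p/2}.$$
*The upper bound is achieved by $\Psi=\mathcal N^{2p}$, where $\mathcal N$ is the norm*
$$\mathcal N(W)=\inf\left\{\|A^\top A\|_F^{1/2}\|\delta\|_r:\ W=A\operatorname{diag}(\delta)\right\},\qquad r=\frac{2p}{2-p}.$$

*(b) If $p>2$ is not an even integer, there are $c_p,\eta_p>0$ such that $\Gamma_p(d,L)\ge c_p\,m^{\eta_p}$.*

Thus, for $1\le p<2$, the FMTL term with optimized task weights is the best convex surrogate up to a factor of four. Among all $p\ge1$, only the even powers stay within a constant factor of a convex function as $d$ and $L$ grow.

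## 6. Examples

Table 1 lists some consequences of Theorem 1.

**Table 1.** Largest number of tasks for which $\Omega_p$ is convex.

| $p$ | 1 | 1.9 | 2 | 2.1 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| $d=2$ | 2 | 2 | ∞ | ∞ | ∞ | ∞ | ∞ |
| $d\ge3$ | 2 | 2 | ∞ | 3 | 4 | ∞ | 6 |

A regular pentagon shows the role of the third dimension. Let $W(s)$ have columns $(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5,s)^\top$ for $j=1,\dots,5$. Then
$$\Omega_3(W(s))=\Omega_3(W(0))-15\left(\tfrac{\sqrt5}{2}-1\right)s^2+O(s^4).$$
Lifting the pentagon out of its plane is therefore a direction of negative curvature. By Theorem 1, no motion within the plane is such a direction.

For $d\ge3$, Theorem 2 shows that $e^t$, $\cosh t$ and $t^2+t^3+t^4$ give convex penalties for every $L$. The Huber function, $\log\cosh t$ and $\sqrt{1+t^2}$ do not.

## 7. Conclusion

We have determined all convex power penalties on the task Gram matrix, including an exceptional range in the plane. In dimension at least three, we have classified the entrywise penalties that are convex for any number of tasks, and shown that convexity prevents exact decorrelation. We have not classified general functions $\varphi$ in the plane, nor found the best exponent in Theorem 4(b).

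## Appendix A. Proof of Theorem 1

We first recall a result of [10–12], in the form given in [12, Theorem 2.5].

**Lemma 1.** *Let $L\ge3$, $2\le k\le L$ and $q>0$. Then $\psi_q[G]\succeq0$ for every real $L\times L$ matrix $G\succeq0$ of rank at most $k$ if and only if $q$ is an odd integer or $q\ge L-2$.*

The next lemma connects it with convexity.

**Lemma 2.** *(a) Let $\varphi$ be convex and $f(t)\in\partial\varphi(t)$ for all $t$. If $f[W^\top W]\succeq0$ for all $W\in\mathbb R^{d\times L}$, then $\Omega_\varphi$ is convex on $\mathbb R^{d\times L}$.*

*(b) Let $\Omega_\varphi$ be convex on $\mathbb R^{d\times L}$, and let $G\succeq0$ be $L\times L$ of rank at most $d-1$. If $\varphi$ is differentiable at the entries of $G$, then $\varphi'[G]\succeq0$.*

**Proof.** (a) With $F=f[W^\top W]$, the subgradient inequality for $\varphi$ gives
$$\Omega_\varphi(W+H)\ge\Omega_\varphi(W)+2\langle WF,H\rangle+\operatorname{tr}(HFH^\top).$$
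The last term is nonnegative, so $\Omega_\varphi$ has a supporting affine function at every point.

(b) Write $G=V^\top V$ with $V\in\mathbb R^{(d-1)\times L}$, and append the row $sz^\top$ to $V$. The penalty becomes $\sum_{j,k}\varphi(G_{jk}+s^2z_jz_k)$. This is even and convex in $s$, hence minimal at $s=0$. The coefficient of $s^2$ in its expansion is $z^\top\varphi'[G]z$, which must be nonnegative. □

Lemma 2 says nothing about the plane when $\varphi'[G]$ is indefinite only for matrices of rank two. The following inequality handles that case. Bounding a pair interaction below by a positive definite kernel is the idea of the linear programming method for spherical codes [16]. Here we apply it to a Hessian.

**Lemma 3.** *Let $0<\nu<1$ and $\kappa=\nu+\frac12$. Define*
$$\ell(\theta)=\kappa\left(1-|\sin\theta|^{2\nu}\right),\qquad b(\theta)=|\cos\theta|^{2\nu}\cos\theta\;e^{i\theta}+\ell(\theta)e^{2i\theta}.$$
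*For all real $\theta_1,\dots,\theta_L$ and complex $z_1,\dots,z_L$,*
$$\operatorname{Re}\sum_{j,k}\big[\ell(\theta_j-\theta_k)z_jz_k+b(\theta_j-\theta_k)z_j\bar z_k\big]\ge0.\tag{A.1}$$

**Proof.** Write $u(\theta)=|\cos\theta|^{2\nu}=\sum_{n\in\mathbb Z}u_ne^{2in\theta}$, where $u_{-n}=u_n$ is real. The function $u$ is absolutely continuous, and $u'\cos\theta=-2\nu u\sin\theta$ almost everywhere. Comparing Fourier coefficients gives
$$(n+1+\nu)u_{n+1}=(\nu-n)u_n.\tag{A.2}$$
Hence $u_n$ has sign $(-1)^{n+1}$ for $n\ge1$, and $u_n=O(n^{-1-2\nu})$. All series below therefore converge absolutely. Averaging $x\le x^\nu\le1-\nu+\nu x$ with $x=\cos^2\theta$ gives
$$\tfrac12\le u_0\le1-\tfrac\nu2.\tag{A.3}$$

In the same basis, the coefficients of $\ell$ and $b$ are
$$\ell_0=\kappa(1-u_0),\qquad \ell_n=\kappa|u_n|\ \ (n\ne0),\qquad b_n=\tfrac12(u_n+u_{n-1})+\ell_{n-1}.$$
Put $Z_n=\sum_jz_je^{2in\theta_j}$. The left side of (A.1) equals
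$$b_0|Z_0|^2+\ell_0\operatorname{Re}(Z_0^2)+\sum_{n\ge1}\Big[b_n|Z_n|^2+b_{-n}|Z_{-n}|^2+2\ell_n\operatorname{Re}(Z_nZ_{-n})\Big].$$
It suffices to show that $b_0\ge\ell_0\ge0$, and that $b_{\pm n}>0$ and $b_nb_{-n}\ge\ell_n^2$ for $n\ge1$.

*Case $n=0$.* By (A.2), $u_1=\nu u_0/(1+\nu)$, so $b_0=\kappa u_0$. By (A.3), this is at least $\kappa(1-u_0)=\ell_0\ge0$.

*Case $n=1$.* Here (A.2) gives
$$b_1=\kappa(1-u_1),\qquad b_{-1}=\kappa u_1\,\frac{2-\nu}{2+\nu}.$$
Both are positive, and $b_1b_{-1}\ge\kappa^2u_1^2$ is equivalent to $u_1\le(2-\nu)/4$. This follows from $u_1\le u_0/2$ and (A.3).

*Case $n\ge2$.* With $\sigma=(-1)^n$, (A.2) gives
$$b_n=\ell_n\,\frac{n+\nu+\sigma}{n-1-\nu},\qquad b_{-n}=\ell_n\,\frac{n-\nu-\sigma}{n+1+\nu}.$$
Both are positive, and
$$b_nb_{-n}=\ell_n^2\,\frac{n^2-(\nu+\sigma)^2}{n^2-(\nu+1)^2}\ge\ell_n^2.\qquad\square$$

**Proof of Theorem 1.**

*Step 1: $p<1$, $d=1$ or $L=2$.* On matrices with one row, $\Omega_p=(\sum_j|w_j|^p)^2$. This is convex for $p\ge1$. For $p<1$, its restriction $(1+t^p)^2$ is strictly concave for small $t>0$, so $p\ge1$ is always necessary. If $L=2$ and $p\ge1$, then $G_{12}^2\le G_{11}G_{22}$ gives $\psi_{p-1}[G]\succeq0$ for every Gram matrix $G$, and Lemma 2(a) applies. From now on, let $d\ge2$ and $L\ge3$.

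*Step 2: $p<2$.* For small $s,t\ge0$, the three columns $(1,s)^\top$, $(1,-s)^\top$, $(0,t)^\top$ give the value
$$F(s,t)=2(1+s^2)^p+2(1-s^2)^p+t^{2p}+4(st)^p.$$
Take $t=s^{2/p}$ and let $s\to0$. Both $F(2s,0)$ and $F(0,2t)$ are $4+O(s^4)$. At their midpoint, $F(s,t)=4+4s^{p+2}+O(s^4)$. Since $p+2<4$, convexity fails.

*Step 3: $d\ge3$ and $p\ge2$.* If $p$ is even or $p\ge L-1$, Lemmas 1 and 2(a) give convexity. Otherwise Lemma 1 provides $G\succeq0$ of rank at most two with $\psi_{p-1}[G]\not\succeq0$. Lemma 2(b) then rules out convexity.

*Step 4: $d=2$ and $p\ge2$.* Even $p$ is covered by Lemmas 1 and 2(a). Otherwise write $p=2N+2\nu$, with an integer $N\ge1$ and $0<\nu<1$. The penalty is $C^2$, and its second derivative at $W$ in direction $H$ is $2pQ$, where $G=W^\top W$ and
$$Q=\sum_{j,k}|G_{jk}|^{p-2}\left[\frac{p-1}2\big(\langle w_k,h_j\rangle+\langle w_j,h_k\rangle\big)^2+G_{jk}\langle h_j,h_k\rangle\right].\tag{A.4}$$
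By continuity, it suffices to prove $Q\ge0$ when all $w_j\ne0$.

Identify $\mathbb R^2$ with $\mathbb C$, and write $w_j=r_je^{i\theta_j}$ and $h_j=\zeta_jw_j$. For a pair $j,k$, put $\theta=\theta_j-\theta_k$ and $c=\cos\theta$. Then
$$\langle w_k,h_j\rangle=r_jr_kx,\qquad\langle w_j,h_k\rangle=r_jr_ky,\qquad\langle h_j,h_k\rangle=r_jr_k\operatorname{Re}(\zeta_j\bar\zeta_ke^{i\theta}),$$
where $x=\operatorname{Re}(\zeta_je^{i\theta})$ and $y=\operatorname{Re}(\zeta_ke^{-i\theta})$. We have $0\le\ell(\theta)\le\kappa c^2\le(p-1)|c|^{2\nu}$ and $(x+y)^2\ge4xy$. Therefore
$$\frac{p-1}2|c|^{2\nu}(x+y)^2\ge2\ell(\theta)xy=\ell(\theta)\operatorname{Re}\big(\zeta_j\zeta_k+\zeta_j\bar\zeta_ke^{2i\theta}\big).$$
Substituting into (A.4), with $z_j=r_j^p\zeta_j$, we obtain
$$Q\ge\operatorname{Re}\sum_{j,k}\cos^{2N-2}(\theta_j-\theta_k)\big[\ell(\theta_j-\theta_k)z_jz_k+b(\theta_j-\theta_k)z_j\bar z_k\big].$$
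Finally, $\cos^{2N-2}(\theta_j-\theta_k)=\sum_ag_a(\theta_j)g_a(\theta_k)$, where the real functions $g_a$ are the coordinates of $(\cos\theta,\sin\theta)^{\otimes(2N-2)}$. Applying Lemma 3 to the numbers $g_a(\theta_j)z_j$ and summing over $a$ gives $Q\ge0$. □

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Suppose $\Omega_\varphi$ is convex with $d,L\ge3$. Restrict it to the single column $te_1$, and to the pair $(te_1,e_1)$. This shows that $\varphi(t^2)$ and $\varphi(t^2)+2\varphi(t)$ are convex in $t$. Hence $\varphi$ is locally Lipschitz.

For a smooth probability density $\chi$ supported in $[\frac12,2]$, put
$$\varphi_\chi(t)=\int\varphi(\tau t)\chi(\tau)\,d\tau.$$
This function is smooth away from $0$, and it converges locally uniformly to $\varphi$ as $\chi$ concentrates at $1$. The penalty $\Omega_{\varphi_\chi}(W)=\int\Omega_\varphi(\sqrt\tau\,W)\chi(\tau)\,d\tau$ is convex. By Lemma 2(b), the derivative $f=\varphi_\chi'$ satisfies
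$$f[G]\succeq0\quad\text{for all }G\succeq0\text{ of size}\le L\text{ and rank}\le2\text{ with no zero entry}.\tag{B.1}$$

(a) Fix $R>0$. There is a constant $B$, independent of $\chi$, with $|f(t)|\le B$ for $0<|t|\le3R$. By the mean value theorem, some $r\in[2R,3R]$ has $|f'(r)|\le2B/R$.

Put $g(\theta)=f(r\cos\theta)$. Apply (B.1) to three planar vectors of length $\sqrt r$ at angles $0$, $\theta$ and $\theta+\epsilon$, no two of them orthogonal. The Cauchy–Schwarz inequality for the resulting positive semidefinite matrix gives
$$(g(\theta+\epsilon)-g(\theta))^2\le2g(0)(g(0)-g(\epsilon))=rf(r)f'(r)\epsilon^2+o(\epsilon^2),\tag{B.2}$$
where the right side does not depend on $\theta$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ yields $f'(t)^2(r^2-t^2)\le6B^2$ for $0<|t|<r$. Thus $|f'(t)|\le K:=\sqrt2B/R$ for $0<|t|\le R$.

Taking $\theta<\pi/2<\theta+\epsilon$ in (B.2) shows that $f$ has no jump at $0$. Hence both functions $Kt^2/2\pm\varphi_\chi(t)$ are convex on $[-R,R]$. This passes to the limit $\varphi$, which is therefore differentiable on $(-R,R)$ with a $K$-Lipschitz derivative.

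(b) Sufficiency follows from Lemma 2(a) and the Schur product theorem. For necessity, take $w_1=te_1$ and all other columns equal to $e_1$. Then $\varphi(t^2)+2(L-1)\varphi(t)$ is convex for every $L$, so $\varphi$ is convex. Also, (B.1) now holds for matrices of every size.

We first use the argument of [13]. Fix $a>0$, $n\ge0$ and distinct reals $x_0,\dots,x_n$. Choose $z$ with $\sum_jz_jx_j^k=0$ for $0\le k<n$ and $\sum_jz_jx_j^n=1$. For $G_{jk}=a+\epsilon x_jx_k$ with $\epsilon\downarrow0$, Taylor's formula gives
$$0\le z^\top f[G]z=f^{(n)}(a)\,\epsilon^n/n!+o(\epsilon^n).$$
So $f$ and all its derivatives are nonnegative on $(0,\infty)$. By Bernstein's theorem [17, Chapter IV], such a function agrees on $(0,\infty)$ with an entire function $F$ that has nonnegative Maclaurin coefficients.

To reach negative arguments, fix any $r>0$ and let $g(\theta)=f(r\cos\theta)$. This bounded even function has real Fourier coefficients $g_n$. For $N$ independent uniform angles, (B.1) gives
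$$0\le\mathbb E\sum_{j,k}g(\theta_j-\theta_k)\cos\big(n(\theta_j-\theta_k)\big)=Ng(0)+N(N-1)g_n.$$
Letting $N\to\infty$ shows that $g_n\ge0$.

Since $g$ is smooth near $0$, the derivatives of its Abel means converge there to those of $g$. Monotone convergence gives $\sum_ng_nn^{2k}=|g^{(2k)}(0)|$ for all $k\ge0$. Near $0$, the function $g$ equals the entire function $F(r\cos\theta)$, so
$$\sum_ng_n\cosh n=\sum_k\frac{|g^{(2k)}(0)|}{(2k)!}<\infty.$$
The Fourier series of $g$ therefore sums to a real analytic function. This sum equals $g$ wherever $\cos\theta\ne0$, and by the identity theorem it equals $F(r\cos\theta)$ everywhere. As $r$ is arbitrary, $f=F$ on $\mathbb R\setminus\{0\}$.

Consequently, $\varphi_\chi-\varphi(0)$ extends to an entire function with nonnegative coefficients. On the disc of radius $R$ it is bounded by $\varphi_\chi(R)-\varphi(0)$, which is bounded uniformly in $\chi$. By Montel's theorem, the limit $\varphi-\varphi(0)$ has the same form. □

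**Proof of Theorem 3.** By Theorem 2(a), $\nabla\Omega_\varphi$ exists and is locally Lipschitz. The objective is strongly convex, and its minimizer $W$ satisfies
$$2[X_ly_l]_{l=1}^L=2[X_lX_l^\top w_l]_{l=1}^L+\beta\nabla\Omega_\varphi(W)+\alpha Z\quad\text{for some }Z\in\partial\|W\|_*.\tag{B.3}$$

Fix $j\ne k$ and a rank $r\ge1$. Matrices of rank $r$ form a manifold of dimension $r(d+L-r)$. It is the image of the full-rank pairs $(A,B)\in\mathbb R^{d\times r}\times\mathbb R^{r\times L}$ under $W=AB$. Since $\langle w_j,w_k\rangle$ is a nonzero polynomial in $(A,B)$, its zero set has empty interior in the manifold. Being semialgebraic, this zero set has smaller dimension.

At a matrix of rank $r$, the set $\partial\|W\|_*$ has dimension $(d-r)(L-r)$ [18]. So the pairs $(W,Z)$ with $\operatorname{rank}W=r$, $\langle w_j,w_k\rangle=0$ and $Z\in\partial\|W\|_*$ form a semialgebraic set of dimension at most
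$$r(d+L-r)-1+(d-r)(L-r)=dL-1.$$
The right side of (B.3) is locally Lipschitz in $(W,Z)$, so it maps this set to a null subset of $\mathbb R^{d\times L}$. The left side is a surjective linear function of the responses, so the corresponding responses also form a null set. A finite union over $j,k,r$ completes the proof. □

## Appendix C. Proof of Theorem 4

If $W$ is the average of $A_1,\dots,A_N$, the definition of $\Gamma_p$ gives
$$\Omega_p(W)\le\Gamma_p(d,L)\cdot\frac1N\sum_a\Omega_p(A_a).\tag{C.1}$$

(a) *Lower bound.* Since $\Gamma_p\ge1$, we may assume $m\ge4$. Let $n$ be the power of two in $(m/2,m]$. Let $H$ be the symmetric orthogonal $n\times n$ Sylvester–Hadamard matrix, whose entries are $\pm n^{-1/2}$. Then $\Omega_p(I)=\Omega_p(H)=n$. The midpoint $W=(I+H)/2$ satisfies $W^\top W=W$, and all its entries have absolute value at least $1/(2\sqrt n)$. By (C.1),
$$\Gamma_p(d,L)\ge2^{-p}n^{1-p/2}\ge\tfrac14m^{1-p/2}.$$

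*Convexity of $\mathcal N^{2p}$.* Homogeneity of $\mathcal N$ is clear, and the triangle inequality follows the usual argument for factorization norms. For $a=1,2$, take nonzero $W_a=A_aD_a$ with $D_a=\operatorname{diag}(\delta_a)$. Rescale the factors so that $\|A_a^\top A_a\|_F=\|\delta_a\|_r^2=s_a$.

Put $D=(D_1^2+D_2^2)^{1/2}=\operatorname{diag}(\delta)$ and $A=(A_1D_1+A_2D_2)D^\dagger$, so that $W_1+W_2=AD$. The matrix obtained by stacking $D_1D^\dagger$ and $D_2D^\dagger$ is a contraction. Hence $AA^\top\preceq A_1A_1^\top+A_2A_2^\top$, and $\|A^\top A\|_F\le s_1+s_2$. Since $r\ge2$, we also have $\|\delta\|_r^2\le s_1+s_2$. Thus $\mathcal N(W_1+W_2)\le s_1+s_2$, and taking infima gives the triangle inequality.

*Upper bound.* As $1/p=1/2+1/r$, Hölder's inequality applied to $\langle w_j,w_k\rangle=(A^\top A)_{jk}\delta_j\delta_k$ gives $\Omega_p\le\mathcal N^{2p}$.

For the other direction, discard zero columns and choose $\delta_j=\|w_j\|^{1-p/2}$. Put $T=\sum_j\|w_j\|^p$, so that $T=\|\delta\|_r^r=\operatorname{tr}(A^\top A)$. If $c_{jk}$ is the cosine of the angle between $w_j$ and $w_k$, then
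$$E:=\|A^\top A\|_F^2=\sum_{j,k}\|w_j\|^p\|w_k\|^pc_{jk}^2\le\Omega_p(W).$$
Since $A$ has rank at most $m$, we have $T^2\le mE$. Therefore
$$\mathcal N(W)^{2p}\le E^{p/2}\,T^{2-p}\le m^{1-p/2}E\le m^{1-p/2}\,\Omega_p(W).$$

(b) We use the tensor power trick. Let $L_0=\lfloor p\rfloor+2$. By Theorem 1 and continuity, there are $A,B\in\mathbb R^{3\times L_0}$ and $\lambda>1$ with
$$\Omega_p\left(\frac{A+B}2\right)=\lambda\,\frac{\Omega_p(A)+\Omega_p(B)}2.$$
The penalty $\Omega_p$ is multiplicative under Kronecker products. The $k$-th Kronecker power of $(A+B)/2$ is the average of the $2^k$ products of $k$ factors from $\{A,B\}$. So (C.1) gives $\Gamma_p(d,L)\ge\lambda^k$ whenever $L_0^k\le m$. The claim follows with $c_p=1/\lambda$ and $\eta_p=\log\lambda/\log L_0$. □
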